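# The Price of Monotonicity in Learning Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many mind changes are needed to learn Angluin's pattern languages from positive data under a monotonicity demand. The alphabet is finite and has at least two letters, and mind changes are counted as a function of the length $n$ of the first example. Without any demand, $O(n^2)$ mind changes suffice.

We prove that every strong-monotonic or monotonic learner needs $B_{n-O(1)}$ mind changes, where $B_n=n^{(1-o(1))n}$ is the Bell number. Up to a polynomial factor, this is the number of *all* patterns of length at most $n$, and the bound is attained. It holds for every hypothesis space, and also for random examples. Dual monotonic learning costs $n^{\Theta(n)}$ mind changes as well, but it is strictly cheaper.

We also determine, up to logarithmic factors, the rate at which monotonicity can be exchanged for efficiency. If $r<n$ non-monotonic steps are allowed, then the logarithm of the optimal number of mind changes lies between $\Omega(n/(r+1))$ and $O(n\log^2 n/(r+1))$.

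## 1. Introduction

In Gold's [7] model of language learning, an algorithm reads a *text*, that is, a listing of all strings of an unknown language, and emits hypotheses as it goes. It succeeds if its hypotheses settle on a correct description of the language. A standard measure of its efficiency is the number of *mind changes* it makes on the way (cf. Barzdin and Freivalds [3]).

One would like each mind change to be an improvement. Jantke [8] and Wiehagen [20] made this wish precise in three ways. A *strong-monotonic* learner never withdraws a string from its hypothesis. A *monotonic* learner never withdraws a string of the target language. A *weak-monotonic* learner withdraws strings only after the data have refuted its hypothesis. Kapur [10] introduced the dual demands, which restrict the addition of strings. The effect of these demands on what can be learned has been mapped in detail (cf., e.g., [5, 16, 22]).

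Kinber [12] and Lange and Zeugmann [15] asked what the demands cost when they can be met (cf. also Kinber and Stephan [13]). Lange and Zeugmann showed that relaxing a demand can save any prescribed constant number of mind changes. Their witnesses are families made for the purpose, with halting problems or diagonalizations built into the definitions. Their motivation, however, was the price that the designer of a natural learning algorithm has to pay. This leaves two questions. Does the price arise for a class that one actually wants to learn? And if a demand is relaxed step by step, how much efficiency does each step buy?

We answer both questions for the class $PAT$ of nonerasing pattern languages (cf. Angluin [2]), a central example of the theory. No constant bounds the number of mind changes for $PAT$, but a bound can be given once the first example is known (cf. Ambainis, Jain and Sharma [1]). We therefore count mind changes in terms of the length $n$ of that example.

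The algorithm of Lange and Wiehagen [14] makes $O(n^2)$ mind changes, and Luo [18] conjectured that inclusion chains of pattern languages even have linear length. If hypotheses must be pattern languages, strong-monotonic learning of $PAT$ would decide the inclusion problem (cf. [22]), which is undecidable [4, 6, 9]. With a larger hypothesis space it is possible: the well-known *closure algorithm* outputs the intersection of all pattern languages that contain the data (cf. [16]). The obvious bound for this algorithm is one mind change per pattern. To our knowledge, no superpolynomial lower bound was known under any of the demands that $PAT$ admits.

We show that the obvious bound is essentially the truth, for every algorithm. Call a mind change a *retraction* if it withdraws some string. The table summarizes the situation for large $n$. Its first row follows from known results, and the other rows are new.

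| Demand | Lower bound | Upper bound |
|---|---|---|
| none, weak-monotonic, dual weak-monotonic | $n-1$ | $O(n^2)$ |
| strong-monotonic, monotonic | $B_{n-O(1)}$ | $B_{n+O(1)}$ |
| dual monotonic | $B_n^{1/2-o(1)}$ | $B_n^{0.98}$ |
| at most $r<n$ retractions | $2^{\Omega(n/(r+1))}$ | $2^{O(n\log^2 n/(r+1))}$ |

The lower bounds put no limit on running time or on the number of examples read. Yet they are not information-theoretic: with an oracle for the halting problem, $O(n^2)$ strong-monotonic mind changes suffice.

The idea of forcing one mind change per instance of the halting problem is due to Lange and Zeugmann [15, Theorem 3.5]. Since our class is fixed, these instances have to be found inside it. Our main tool, Theorem 3.1, finds $B_{n-O(1)}$ independently programmable inclusion questions about a single pattern of length $n$.

As in Jiang et al. [9], Freydenberger and Reidenbach [6], and Bremer and Freydenberger [4], one pattern generates candidate computations and another matches the faulty ones. We also borrow from [4] the use of default strings for the unused branches of a disjunction. The new feature is that the input of the computation is carried by the way in which variables repeat, at an additive cost of only constantly many symbols.

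## 2. Preliminaries

Fix an alphabet $\Sigma$ with $s\ge2$ letters, among them $0$ and $1$. Constants may depend on $\Sigma$. Unless stated otherwise, they do not depend on the learner.

A ***pattern*** is a nonempty string of letters and variables. A ***substitution*** is a morphism that fixes the letters and maps variables into $\Sigma^+$. The language $L(\pi)$ consists of all images of $\pi$ under substitutions, and $PAT$ is the class of these languages.

We write $var(\pi)$ for the number of distinct variables in $\pi$, and $\pi^\circ$ for the string obtained by replacing every variable by $1$. The set $S(\pi)=L(\pi)\cap\Sigma^{|\pi|}$ of shortest strings has $s^{var(\pi)}$ elements. A pattern is ***canonical*** if its variables are numbered in the order of their first occurrence. Let $P_n$ be the set of canonical patterns of length at most $n$.

The Bell number $B_n$ counts the partitions of an $n$-element set. We use the estimates (cf. [19])
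$$B_n=\left(\frac{(1+o(1))\,n}{e\ln n}\right)^{n},\qquad \frac{B_{n+1}}{B_n}\sim\frac n{\ln n}.$$
Thus polynomial factors and constant shifts of the index absorb each other. A canonical pattern of length $\ell$ is determined by a partition of its $\ell$ positions together with the $s$ letters. Hence $B_n\le card(P_n)\le nB_{n+s}$.

A ***text*** $t$ for $L$ is an infinite sequence with range $L$. Its first $x+1$ strings form the sequence $t_x$ and the set $t_x^+$. If $\pi$ contains a variable, its ***standard text*** lists $L(\pi)$ in length-lexicographic order.

Let $V(t_x)$ be the set of canonical patterns $\beta$ with $t_x^+\subseteq L(\beta)$. If the first string has length $n$, this is a computable subset of $P_n$. On a text for $L(\pi)$ it shrinks, after finitely many steps, to the set of canonical $\beta$ with $L(\pi)\subseteq L(\beta)$.

A ***hypothesis space*** is a sequence $(H_j)_{j\in\mathbb N}$ of languages with uniformly decidable membership. This is the class comprising setting of [15]. We assume $H_j\subseteq\Sigma^+$, since intersecting with $\Sigma^+$ preserves every demand below. An ***inductive inference machine*** (IIM) is an algorithm that reads a text string by string and may output an index after each string. We write $M(t_x)$ for the last index it has output on $t_x$, if there is one.

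DEFINITION 2.1. (GOLD [7]) *An IIM $M$ **identifies** $PAT$ if, on every text for every $L\in PAT$, the values $M(t_x)$ are eventually equal to one index $j$ with $H_j=L$. Such an IIM, together with its hypothesis space, is called a **learner**.*

DEFINITION 2.2. (JANTKE [8]; WIEHAGEN [20]; KAPUR [10]) *A learner $M$ meets one of the following demands if the stated condition holds for every $L\in PAT$, every text $t$ for $L$, and all hypotheses $i=M(t_x)$ and $j=M(t_y)$ with $x<y$.*

| | Demand | Dual demand |
|---|---|---|
| strong-monotonic | $H_i\subseteq H_j$ | $H_j\subseteq H_i$ |
| monotonic | $H_i\cap L\subseteq H_j$ | $H_j\setminus L\subseteq H_i$ |
| weak-monotonic | $t_y^+\subseteq H_i\Rightarrow H_i\subseteq H_j$ | $t_y^+\subseteq H_i\Rightarrow H_j\subseteq H_i$ |

DEFINITION 2.3. *A **mind change** is a step from $i=M(t_x)$ to $j=M(t_{x+1})\ne i$. It is a **retraction** if $H_i\not\subseteq H_j$. Let $mc_M(n)$ and $rt_M(n)$ be the suprema of the numbers of mind changes and of retractions, taken over all texts for pattern languages whose first string has length $n$.*

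Write strings $w_1,\dots,w_k$ of equal length one below the other. The canonical pattern $pat(w_1,\dots,w_k)$ has the letter $a$ wherever the column is constantly $a$. It has variables elsewhere, and two positions get the same variable iff their columns are equal. Applied to all of $S(\pi)$, this operation returns the canonical form of $\pi$. The algorithm $LW$ of Lange and Wiehagen [14] outputs $pat$ of the shortest strings seen so far. The following facts are known or immediate.

PROPOSITION 2.1.

(1) *$LW$ is a weak-monotonic and dual weak-monotonic learner with $mc_{LW}(n)<n(n+3)/2$ and $rt_{LW}(n)\le n-1$.*

(2) *Every learner $M$ has $mc_M(n)\ge n-1$, and no learner is dual strong-monotonic.*

PROOF. $LW$ has reached the target $\pi$ once $S(\pi)$ has appeared. Strings that belong to its current hypothesis do not change that hypothesis, which gives both weak demands. A mind change either shortens the pattern, or passes to a more general pattern of the same length with more variables. Only the first kind can be a retraction, and there are $n(n+3)/2$ possible pairs $(|\pi|,var(\pi))$.

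For (2), lead the learner through the chain $L(x_1\cdots x_n)\subset L(x_1\cdots x_{n-1})\subset\dots\subset L(x_1)$. □

## 3. Results

We first prove the result on inclusion from which all lower bounds follow. Then we treat the remaining demands in turn, and finally their gradual relaxation.

### 3.1. Inclusion Questions of Optimal Length

THEOREM 3.1. *From an index of a recursively enumerable set $W\subseteq\mathbb N\times\mathbb N$ one can compute a number $c$ and programs that produce patterns $\alpha_m$ and $\beta_{m,i}$, for $m\ge1$ and $1\le i\le B_m$, such that*

(1) *$|\alpha_m|=m+c$ and $var(\alpha_m)=4$,*

(2) *$\beta_{m,i}$ begins and ends with variables that occur only once in it,*

(3) *$L(\alpha_m)\subseteq L(\beta_{m,i})$ if and only if $(m,i)\notin W$.*

The proof needs two lemmas. The first lets a pattern select one entry of a list.

Call a string ***$k$-free*** if it has no factor $0^k$. Let $\mu_k=10^k1$. For fixed $k\ge1$, abbreviate $\langle\pi\rangle=\mu_k\,\pi\,\mu_{k+1}$, and define
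$$\begin{aligned}
Tup_k(\pi_1,\dots,\pi_p)&=\pi_1\,\mu_k\,\pi_2\,\mu_k\cdots\mu_k\,\pi_p,\\
List_k(\pi_1,\dots,\pi_p)&=1\ \langle1\rangle\pi_1\langle1\rangle\ \langle1^2\rangle\pi_2\langle1^2\rangle\cdots\langle1^p\rangle\pi_p\langle1^p\rangle\ 1,\\
Pick_k(\pi)&=y_1\,\langle y_2\rangle\,\pi\,\langle y_2\rangle\,y_3 .
\end{aligned}$$
The variables $y_1,y_2,y_3$ are new in each use of $Pick$. On $k$-free strings, $Tup_k$ yields a $(k+1)$-free string and $List_k$ a $(k+2)$-free string.

LEMMA 3.1. *Let $v_1,\dots,v_p\in\Sigma^+$, let $j\ge0$, and let $v=1^j\,List_k(v_1,\dots,v_p)$.*

(a) *If $\sigma(\pi)=v_i$ for some $i$, then $\sigma$ extends to the new variables so that $\sigma(Pick_k(\pi))=v$.*

(b) *If all $v_i$ are $k$-free and $\sigma(Pick_k(\pi))=v$, then $\sigma(\pi)=v_i$ for some $i$.*

(c) *If all $v_i$ are $k$-free and $\sigma(Tup_k(\pi_1,\dots,\pi_p))=Tup_k(v_1,\dots,v_p)$, then $\sigma(\pi_i)=v_i$ for all $i$.*

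PROOF. For (a), map $y_2$ to $1^i$, and map $y_1,y_3$ to the remaining prefix and suffix.

Now let all $v_i$ be $k$-free. Since $\mu_k$ and $\mu_{k+1}$ begin and end with $1$, they occur in $v$ and in $Tup_k(v_1,\dots,v_p)$ only where the definitions display them. Counting the occurrences of $\mu_k$ gives (c).

In (b), the string $\sigma(\langle y_2\rangle)$ occurs twice in $v$ without overlap. Each of the two occurrences starts where some label $\langle1^i\rangle$ starts. It contains that whole label, because it ends with $\mu_{k+1}$. No label is a prefix of another one, so the two occurrences start at the two copies of the same label. The first occurrence ends before the second copy starts, and this range contains only one $\mu_{k+1}$. Hence $\sigma(y_2)=1^i$ and $\sigma(\pi)=v_i$. □

A ***test*** is a finite system of equations $x_{i_1}=\tau_1,\ \dots,\ x_{i_q}=\tau_q$. The left sides are among $x_1,\dots,x_4$, and the right sides are patterns in other variables. A substitution $\sigma$ ***solves*** the test for $\bar u=(u_1,\dots,u_4)\in(\Sigma^+)^4$ if $\sigma(\tau_j)=u_{i_j}$ for all $j$. Given a set of tests, call $\bar u$ ***valid*** if none of them is solvable for $\bar u$.

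LEMMA 3.2. *From an index of a recursively enumerable set $R\subseteq\{0,1\}^+$ of $4$-free strings one can compute a number $k$ and finitely many tests such that*

(a) *if $\bar u$ is valid, then $u_1\in R$, $u_4=11$, and all $u_i$ are $k$-free,*

(b) *every string in $R$ is the first component of a valid quadruple.*

PROOF. We may use two further means of expression, since each can be replaced by finitely many ordinary tests.

First, variables may be allowed to be empty. For each set of variables, delete them from the right sides, and discard the resulting system if a right side becomes empty.

Second, a test may carry a side condition "$\tau$ is not a prefix of $z$", where the variable $z$ does not occur in $\tau$. This is eliminated by the usual first-mismatch argument for word equations (cf. [11]). The condition holds iff the value of $\tau$ has a prefix $va$, with $a\in\Sigma$, such that the value of $z$ equals $v$ or begins with $vb$ for a letter $b\neq a$. The letter $a$ is a letter of $\tau$ or lies inside the value of a variable $y$ of $\tau$. In the latter case replace $y$ everywhere by $y'ay''$. In each of these finitely many cases, $v$ is the value of a prefix $\tau'$ of $\tau$. Replace $z$ by $\tau'$ or by $\tau'bz'$. Here $y',y'',z'$ are new variables that may be empty.

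Code a sequence of numbers $j_1,\dots,j_p$ as $10^{j_1}10^{j_2}1\cdots10^{j_p}1$. If $u\in\{0,1\}^+$ is $4$-free, then $1u1$ codes a sequence over $\{0,1,2,3\}$. Take a deterministic one-tape Turing machine that halts on this sequence iff $u\in R$. Write its configurations as strings with end markers and one state symbol, and its moves as rewriting rules. Number all symbols by $0,\dots,K-1$, with the four input symbols keeping their numbers, and pass to codes. Occurrences of one code in another correspond exactly to occurrences of the one sequence in the other.

We obtain binary strings $e,e'$ and finitely many rules $f\to g$ over $\{0,1\}$ with the following property. For every $4$-free $u\in\{0,1\}^+$, rewriting $w_0=eue'$ yields a sequence $w_0,w_1,\dots$ of $K$-free strings. At each step at most one rule applies, in at most one position. The sequence is finite iff $u\in R$.

Let $\#_2=\mu_K$, $\#_3=\mu_{K+1}$ and $k=K+2$. The tests express the following conditions, with variables allowed to be empty.

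(T1) $x_1$ contains $0^4$ or a letter other than $0$ and $1$; or $x_2$ or $x_3$ contains $0^k$; or $x_4\ne11$.

(T2) For some $i\in\{2,3\}$: $x_1=y$, $x_i=z$, and $\#_i\,e\,y\,e'\,\#_i$ is not a prefix of $z$.

(T3) For some rule $f\to g$ and some $i\in\{2,3\}$:
$$x_2=z_2'\,\#_2\,yfy'\,\#_2\,z_2,\qquad x_3=z_3'\,\#_3\,yfy'\,\#_3\,z_3,$$
and $ygy'\#_i$ is not a prefix of $z_i$.

Let $\bar u$ be valid. By (T1), only $u_1\in R$ remains to be shown in (a). Put $w_0=eu_1e'$. By (T2), (T3) and induction, whenever $w_j$ exists, $u_i$ begins with $\#_iw_0\#_i\cdots\#_iw_j\#_i$ for $i=2,3$. So the sequence is finite, and $u_1\in R$.

For (b), let $u_1\in R$, and let $w_0,\dots,w_p$ be its sequence. Put $u_i=\#_iw_0\#_i\cdots\#_iw_p\#_i$ for $i=2,3$, and $u_4=11$. Then (T1) and (T2) fail.

Suppose that the two equations of (T3) hold. The value of $yfy'$ is a factor of both $u_2$ and $u_3$, so it contains neither $\#_2$ nor $\#_3$. In each of $u_2$ and $u_3$ it is therefore one of the displayed configurations. It is not the last one, since a rule applies to it. By determinism, the next configuration is the value of $ygy'$. Hence the side condition fails, and $\bar u$ is valid. □

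PROOF OF THEOREM 3.1. Consider the canonical patterns of length $m\ge3$ that contain no letters and in which no variable occurs twice in a row. If $a(m,q)$ of them have $q$ variables, then
$$a(m,q)=(q-1)\,a(m-1,q)+a(m-1,q-1).$$
This is the recurrence for partitions of $m-1$ objects into $q-1$ blocks, so there are $B_{m-1}$ such patterns. Let $\Gamma_m$ consist of those with $q$ variables, for the least $q$ that maximizes $a(m,q)$. Then $card(\Gamma_m)\ge B_{m-1}/m$.

Choose a constant $d\ge2$ with $card(\Gamma_{m+d})\ge B_m$ for all $m\ge1$, and identify $(m,i)$ with the $i$th member of $\Gamma_{m+d}$. After this shift of $m$, we may regard $W$ as a subset of $\bigcup_m\Gamma_m$. It suffices to construct $\alpha_m$ and patterns $\beta_\gamma$ for $\gamma\in\Gamma_m$.

For $\delta\in\Gamma_m$, let $w_1,\dots,w_p$ list all $2$-free strings in $\{0,1\}^+\setminus L(\delta)$ of length at most $m$. Put
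$$enc(\delta)=1^m\,List_2(w_111,\dots,w_p11).$$
This string is $4$-free and begins with $1^{m+2}0$.

*Claim 1.* Let $\gamma\in\Gamma_m$ and $\delta\in\Gamma_{m'}$, where $m'\ge m$ and $\delta\ne\gamma$. Then the list in $enc(\delta)$ has an entry $w11$ with $w\in L(\gamma)$.

If $m'>m$, take $w=1^m$. If $m'=m$, the two patterns define different partitions of the positions into equally many blocks. So some two positions carry equal variables in $\delta$ and different variables in $\gamma$. Map one of these two variables of $\gamma$ to $0$, and all other variables to $1$. The resulting string is $2$-free, has length $m$, and is not in $L(\delta)$. This proves Claim 1.

Apply Lemma 3.2 to $R=\{enc(\delta)\mid\delta\in W\}$, and let $T_1,\dots,T_p$ be the tests obtained. Validity always refers to these tests. Let $T_0$ be the additional test $x_1=z0y$. Rename variables so that the right sides of different tests share none with each other or with any $\gamma$. Enlarge $k$ so that $k\ge4$ and $\tau^\circ$ is $k$-free for every right side $\tau$.

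Let $X_j$ and $Y_j$ result from applying $Tup_k$ to the left sides and to the right sides of $T_j$, respectively. Define
$$\begin{aligned}
X_j'&=Tup_{k+1}(Y_0^\circ,\dots,Y_{j-1}^\circ,\,X_j,\,Y_{j+1}^\circ,\dots,Y_p^\circ),\\
X&=List_{k+2}(X_0',\dots,X_p'),\\
Y&=Pick_{k+2}\big(Tup_{k+1}(Y_0,\dots,Y_p)\big).
\end{aligned}$$
For a pattern $\pi$ in the variables $x_1,\dots,x_4$, write $\pi(\bar u)$ for its image under $x_i\mapsto u_i$.

*Claim 2.* A solution of $T_j$ for $\bar u$ extends to a substitution $\sigma$ with $\sigma(Y)=X(\bar u)$. If $j\ge1$, one can take $\sigma(z)=1$. Conversely, if all $u_i$ are $k$-free and $\sigma(Y)=X(\bar u)$, then $\sigma$ solves some $T_j$, $0\le j\le p$, for $\bar u$.

For the first part, map the variables of all other tests to $1$ and use Lemma 3.1(a). For the converse, use Lemma 3.1(b) once and Lemma 3.1(c) twice. This proves Claim 2.

Now let $z'$ be a new variable, and let $z$ still be the variable of $T_0$. For $\gamma\in\Gamma_m$ put
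$$C_\gamma=Pick_2(\gamma\,z'z),\qquad D_m=List_2(x_4^m\,11),$$
$$\alpha_m=List_{k+5}\big(Tup_{k+4}(X,D_m),\ Tup_{k+4}(Y^\circ,x_1)\big),\qquad
\beta_\gamma=Pick_{k+5}\big(Tup_{k+4}(Y,C_\gamma)\big).$$
Only the factor $x_4^m$ of $\alpha_m$ depends on $m$, so (1) holds. Assertion (2) is clear.

By Lemma 3.1(a), we have $\alpha_m(\bar u)\in L(\beta_\gamma)$ whenever some $\sigma$ satisfies one of the following conditions.

(I) $\sigma(Y)=X(\bar u)$ and $\sigma(C_\gamma)=D_m(\bar u)$.

(II) $\sigma(Y)=Y^\circ$ and $\sigma(C_\gamma)=u_1$.

If $\bar u$ is valid, the four strings on the right are $(k+4)$-free. In this case Lemma 3.1(b) and (c) give the converse as well.

*Claim 3.* If $\gamma\notin W$, then $\alpha_m(\bar u)\in L(\beta_\gamma)$ for every $\bar u$.

*Case 1.* $\bar u$ is not valid. By Claim 2 we get $\sigma(Y)=X(\bar u)$ with $\sigma(z)=1$. Map $z'$ to $1$ and each variable of $\gamma$ to $u_4$. Then $\sigma(\gamma z'z)=u_4^m11$, and Lemma 3.1(a) gives (I).

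In the remaining cases $\bar u$ is valid. Thus $u_4=11$ and $u_1=enc(\delta)$, where $\delta\in W\cap\Gamma_{m'}$ for some $m'$. In particular, $\delta\ne\gamma$.

*Case 2.* $m'<m$. Solve $T_0$ with $\sigma(z)=1^{m'+2}$, and apply Claim 2. Map $\gamma$ to $1^m$ and $z'$ to $1^{m-m'}$. Then $\sigma(\gamma z'z)=1^{2m+2}=u_4^m11$, which again gives (I).

*Case 3.* $m'\ge m$. Take $w$ from Claim 1. Map $\gamma$ to $w$, and map $z'$ and all variables of $Y$ to $1$. Then $\sigma(\gamma z'z)=w11$, which gives (II).

*Claim 4.* If $\gamma\in W$, then $L(\alpha_m)\not\subseteq L(\beta_\gamma)$.

Take a valid $\bar u$ with $u_1=enc(\gamma)$.

Suppose that (I) holds. By Claim 2 and validity, $\sigma$ solves $T_0$. Since $u_1$ begins with $1^{m+2}$, this forces $|\sigma(z)|\ge m+2$. But Lemma 3.1(b) gives $\sigma(\gamma z'z)=1^{2m+2}$, so $|\sigma(z)|\le m+1$, a contradiction.

Suppose that (II) holds. By Lemma 3.1(b), $\sigma(\gamma z'z)=w11$, where $|w|\le m$ and $w\notin L(\gamma)$. Since $|\gamma z'z|=m+2$, we get $\sigma(\gamma)=w$, again a contradiction.

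Thus $\alpha_m(\bar u)\notin L(\beta_\gamma)$. Claims 3 and 4 prove (3). □

### 3.2. Strong-Monotonic and Monotonic Inference

THEOREM 3.2. *There are a constant $c$ and a computable sequence $(\pi_n)_{n>c}$ of four-variable patterns with $|\pi_n|=n$ such that the following holds.*

(1) *Every strong-monotonic or monotonic learner makes at least $B_{n-c}$ mind changes on the standard text of $\pi_n$, for all sufficiently large $n$.*

(2) *Some strong-monotonic learner $M$ has $mc_M(n)\le B_{n+c}$ for all sufficiently large $n$.*

We first describe a method that is used in all our lower bounds. Each proof specifies an enumeration of a set $W$. By Kleene's recursion theorem, this enumeration may use the number $c$ and the patterns that Theorem 3.1 provides *for $W$ itself*.

We call the patterns $\beta_{m,i}$ ***traps***. To ***release*** $\beta_{m,i}$ means to put $(m,i)$ into $W$. So the language of a trap includes $L(\alpha_m)$ exactly if the trap is never released.

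Let $M_1,M_2,\dots$ enumerate all pairs of programs for an IIM and a hypothesis space. The enumeration of $W$ dovetails many runs of the procedure below, each with traps of its own. A run belonging to a pair that is not a learner may get stuck, which does not affect the other runs.

**Procedure $\mathcal F$.** The input consists of an IIM $M$, a pattern $\alpha$, a computable text $t$ for $L(\alpha)$, a number $x_0$, and traps $\beta_1,\dots,\beta_N$. We assume that $L(\alpha)\subseteq L(\beta_i)$ iff this run never releases $\beta_i$. Put $v_0=\alpha^\circ$, and execute Stages $1,\dots,N+1$.

*Stage $i$.*

(A) Search for $x_i\ge x_0$ such that $h_i=M(t_{x_i})$ is defined, $v_{i-1}\in H_{h_i}$, and $t_{x_i}^+\subseteq L(\beta_j)$ for all $j$ with $i\le j\le N$.

(B) If $i\le N$, release $\beta_i$, and then search for a string $v_i\in L(\alpha)\setminus L(\beta_i)$.

We say that $\beta$ ***catches*** $M$ at $x$ with witness $v$ if $t_x^+\subseteq L(\beta)$ and $v\in H_{M(t_x)}\setminus L(\beta)$.

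LEMMA 3.3. *If $M$ is a learner, then $\mathcal F$ terminates. Moreover, either it exhibits $N+1$ distinct hypotheses of $M$ on $t$, or it yields a trap that catches $M$ at some $x\ge x_0$, together with $x$ and a witness.*

PROOF. Suppose that search (A) in Stage $i$ never ends. Then $\beta_i,\dots,\beta_N$ are never released, so their languages include $L(\alpha)$. Since $M$ converges to $L(\alpha)$ and $v_{i-1}\in L(\alpha)$, every sufficiently large $x_i$ is suitable. This is a contradiction. Search (B) ends because $\beta_i$ has been released.

If $h_1,\dots,h_{N+1}$ are not distinct, then $h_i=h_{j+1}$ for some $i\le j\le N$. We have $t_{x_i}^+\subseteq L(\beta_j)$ by Stage $i$, and $v_j\in H_{h_i}$ by Stage $j+1$. So $\beta_j$ catches $M$ at $x_i$ with witness $v_j$. □

PROOF OF THEOREM 3.2. Every finite sequence of nonempty strings extends to a text for $\Sigma^+\in PAT$. On such texts the monotonic and the strong-monotonic demand coincide. Hence every monotonic learner is strong-monotonic.

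A strong-monotonic learner is never caught. Otherwise we could extend $t_x$ to a text for $L(\beta)$, and the learner would have to withdraw the witness.

For each $m$ and each $e$ with $1\le e\le m$, reserve $N=\lfloor B_m/m\rfloor$ of the traps $\beta_{m,i}$. Run $\mathcal F$ with $M_e$, the pattern $\alpha_m$, its standard text, and $x_0=0$. If $M_e$ is a strong-monotonic learner, Lemma 3.3 shows that it makes at least $N$ mind changes. For large $m$ we have $N\ge B_{m-2}$. Letting $\pi_n$ be the pattern $\alpha_m$ of length $n$, and enlarging $c$, we obtain (1).

For (2), use the closure algorithm. It outputs an index that codes the set $V(t_x)$ and denotes $\bigcap_{\beta\in V(t_x)}L(\beta)$. Its hypotheses increase and converge to the target. Each mind change removes a pattern from $V(t_x)$, so there are at most $card(P_n)\le nB_{n+s}$ of them. □

The lower bound does not depend on the order of the standard text. A ***sampler*** is a probabilistic algorithm that, on input $\pi$, produces a text for $L(\pi)$ with probability one. An example is the independent substitution of random strings for the variables, drawn from a samplable distribution with support $\Sigma^+$. Such sources are used in the average-case analysis of pattern learning (cf. Zeugmann [21]).

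THEOREM 3.3. *The constant and the patterns in Theorem 3.2 can be chosen so that the following also holds. For every sampler, every monotonic learner and all sufficiently large $n$, the learner makes at least $B_{n-c}$ mind changes on the text sampled for $\pi_n$, with probability at least $1-2^{-n}$.*

PROOF. Repeat the preceding proof, with $e$ also specifying a program for a sampler. The standard text is a special case. Let $n=|\alpha_m|$.

In Stage $i$, let $E_i$ be the event that the sampled sequence admits an $x_i$ as required in (A). Each occurrence of $E_i$ can be verified from finitely many coin tosses. So its probability can be effectively approximated from below. Replace (A) by waiting until this approximation exceeds $1-2^{-n}/(N+1)$.

If the wait never ended, the remaining traps would never be released, and $E_i$ would have probability one. Hence all stages end. With probability at least $1-2^{-n}$, all of $E_1,\dots,E_{N+1}$ occur. Since the learner is never caught, the corresponding hypotheses are distinct, as in Lemma 3.3. □

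Our next theorem shows that the whole superpolynomial cost is due to the requirement that learners be computable.

THEOREM 3.4. *With an oracle for the halting problem, $PAT$ can be learned strong-monotonically with fewer than $n(n+3)/2$ mind changes.*

PROOF. The oracle decides inclusion. Output $\alpha\in V(t_x)$ whenever $L(\alpha)\subseteq L(\beta)$ for all $\beta\in V(t_x)$. Since $V(t_x)$ shrinks, the hypotheses increase, and they converge to the target.

In a mind change from $\alpha$ to $\beta$, either $|\beta|<|\alpha|$, or the lengths are equal and $S(\alpha)\subset S(\beta)$. In the second case $var(\beta)>var(\alpha)$. Now count as in Proposition 2.1. □

### 3.3. Dual Monotonic Inference

In [15], the same families witness the speed-ups for monotonic and for dual monotonic learning. For $PAT$ the two demands have different prices.

THEOREM 3.5.

(1) *There is a constant $c$ such that every dual monotonic learner $M$ has $mc_M(n)\ge\sqrt{B_{n-c}}$ for all sufficiently large $n$.*

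(2) *Some dual monotonic learner $M$ has $mc_M(n)\le B_n^{0.98}$ for all sufficiently large $n$.*

For distinct canonical patterns, write $\alpha\prec\beta$ if $S(\alpha)\subseteq L(\beta)$, and call $\beta$ a ***successor*** of $\alpha$. This relation is decidable and implies $|\beta|\le|\alpha|$. A pattern may have very many successors. The following lemma, which is used again in Section 3.4, limits the number of predecessors.

LEMMA 3.4. *Let $\kappa=\lceil2\log_sn\rceil+3$, let $\beta\in P_n$, and let $0\le d\le n-|\beta|$. The number of $\alpha\prec\beta$ with $|\alpha|=|\beta|+d$ and $var(\alpha)=u$ is at most*
$$2\left(\binom nd\,s^{\,var(\beta)+d-u}\right)^{\kappa}.$$

PROOF. Let $T=L(\beta)\cap\Sigma^{|\beta|+d}$. There are $\binom{|\beta|+d-1}{d}\le\binom nd$ ways to cut $|\beta|+d$ positions into $|\beta|$ nonempty pieces. The values of the distinct variables have total length at most $var(\beta)+d$. Hence $card(T)\le\binom nd s^{var(\beta)+d}$.

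Let $\alpha$ be as in the statement, and draw $\kappa$ strings independently and uniformly from $S(\alpha)\subseteq T$. Their $pat$ equals $\alpha$ unless two variables receive the same column or some variable receives a constant column. This has probability at most $(n^2/2+ns)/s^\kappa<1/2$.

So at least $s^{u\kappa}/2$ tuples in $T^\kappa$ have $pat$ equal to $\alpha$. These sets of tuples are disjoint for different $\alpha$, and the bound follows. □

PROOF OF THEOREM 3.5. (1) Let $N=\lfloor\sqrt{B_m/m}\rfloor$ and $w=\alpha_m^\circ$. For each $e$ with $1\le e\le m$ and each $k$ with $0\le k<N$, reserve $N$ traps $\beta_{m,i}$.

The run for $(m,e,k)$ simulates $M_e$ on $w,w,\dots$ up to the first time $x_0$ at which $M_e$ has a hypothesis and has made exactly $k$ mind changes. It then executes $\mathcal F$ with $\alpha_m$ and this $x_0$. The text $t$ consists of $x_0+1$ copies of $w$ followed by the standard text of $\alpha_m$.

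Let $M_e$ be a dual monotonic learner. The constant sequence is a text for $\{w\}\in PAT$. If $M_e$ makes at least $N$ mind changes on it, we are done. Otherwise let $k$ be their number. In the corresponding run, the hypothesis at time $x_0$ denotes $\{w\}$.

Suppose that a trap $\beta$ catches $M_e$ at $x\ge x_0$ with witness $v$. Extend $t_x$ to a text for $L(\beta)$. Dual monotonicity gives $v\in\{w\}\subseteq L(\beta)$, a contradiction. By Lemma 3.3, $M_e$ makes at least $N$ mind changes on $t$. Both texts start with a string of length $|\alpha_m|$, so (1) follows after enlarging $c$.

(2) Let $n$ be the length of the first string, and let $E=\{(\alpha,\beta)\in P_n\times P_n\mid\alpha\prec\beta\}$.

*Claim 1.* $card(E)\le n^{(1.95+o(1))n}$.

A canonical pattern is determined by its length, the positions at which variables occur for the first time, and the remaining symbols. So at most $n2^n(n+s)^{0.95n}$ patterns $\beta\in P_n$ satisfy $|\beta|-var(\beta)\le0.95n$. Each of them has at most $card(P_n)\le n^{(1+o(1))n}$ predecessors.

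For any other $\beta$ and any $d\le n-|\beta|$, we have $var(\beta)+d<0.05n$. Then $\binom nd\le2^{0.29n}$ by the entropy bound. By Lemma 3.4, such a $\beta$ has at most $2(n+1)^2s^{0.34n\kappa}=n^{(0.68+o(1))n}$ predecessors in $P_n$. This proves Claim 1.

Let $\Delta=\lceil\sqrt{card(E)}\rceil$. It now suffices to give a dual monotonic learner with $O(n^2\Delta)$ mind changes. The idea is to include very long strings in advance, and to discard them in batches.

For $(\alpha,\beta)\in E$, let $sep(\alpha,\beta)$ be the least length of a string in $L(\alpha)\setminus L(\beta)$. For $i\ge1$, let $\theta_i$ be the least $y$ such that at least $i\Delta$ pairs have $sep\le y$. Both values are $\infty$ if no such number exists. The predicates $sep(\alpha,\beta)\le y$ and $\theta_i\le y$ are decidable. So the decreasing sets
$$Z_i=\{v\in\Sigma^+\mid |v|\ge\theta_i\}$$
are uniformly decidable. Let $i(x)$ be the least $i$ with $\theta_i>x$. This number is nondecreasing in $x$ and at most $\Delta+1$, and $Z_{i(x)}=\emptyset$ for large $x$.

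A *phase* is a maximal interval of time during which the pattern $\alpha$ output by $LW$ does not change. In a phase starting at time $x_0$, put $a=i(x_0)$ and
$$F_x=\{\beta\mid\alpha\prec\beta,\ \ sep(\alpha,\beta)\le x,\ \ sep(\alpha,\beta)<\theta_a\}.$$

**IIM $M$:** "Maintain a set $U$, initially $V(t_0)$. At time $x$, update $U$ to $V(t_x)$ if $S(\alpha)\subseteq t_x^+$, $F_x\cap V(t_x)=\emptyset$, and no update has yet been made in this phase with the present value of $F_x$. Output an index that codes $(n,U,\alpha,a,i(x))$ and denotes
$$\Big(\bigcap_{\beta\in U}L(\beta)\Big)\ \cup\ \big(L(\alpha)\cap Z_a\big)\ \cup\ Z_{i(x)}.\text{"}$$

*Claim 2.* $M$ makes $O(n^2\Delta)$ mind changes.

Fewer than $a\Delta$ pairs have $sep<\theta_a$, and at least $(a-1)\Delta$ of them have $sep\le x_0$. So $F_x$ takes at most $\Delta$ values in a phase, and there are at most $\Delta$ updates in it. There are $O(n^2)$ phases, and $i(x)$ changes at most $\Delta$ times.

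*Claim 3.* $M$ is a dual monotonic learner.

The first term of the hypothesis is always contained in the target. The union of the other two terms decreases within a phase. At the start $x>0$ of a new phase, this union equals $Z_{i(x)}\subseteq Z_{i(x-1)}$. So no string outside the target is ever added.

In the last phase, $\alpha$ is the target pattern, and $F_x$ reaches the final value $F=\{\beta\mid\alpha\prec\beta,\ sep(\alpha,\beta)<\theta_a\}$. Each member of $F$ eventually leaves $V(t_x)$. Hence an update is made with this value, and it is the last one.

After that update, $U$ contains $\alpha$, and each of its other members is a successor of $\alpha$ outside $F$. The first term therefore lies between $L(\alpha)\setminus Z_a$ and $L(\alpha)$. As soon as $Z_{i(x)}=\emptyset$, the hypothesis equals $L(\alpha)$. □

### 3.4. Learning with a Bounded Number of Retractions

Strong-monotonic learners make no retractions, while $LW$ makes at most $n-1$. We now treat the whole range in between.

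THEOREM 3.6. *There is a constant $c$ such that the following holds for every learner $M$ and all sufficiently large $n$. If $rt_M(n)\le r$ and $m=\lfloor n/(r+1)\rfloor-c\ge1$, then*
$$mc_M(n)\ge\lfloor B_m/n^5\rfloor .$$

PROOF. We concatenate $r+1$ copies of $\alpha_m$ and use up one copy per retraction.

*Claim.* Let $\lambda$ and $\rho$ be patterns, possibly empty, that share no variable with $\alpha_m$ or $\beta=\beta_{m,i}$. Then $L(\lambda\alpha_m\rho)\subseteq L(\lambda\beta\rho)$ iff $L(\alpha_m)\subseteq L(\beta)$.

Sufficiency is clear. For necessity, let $v\in L(\alpha_m)$, and write $\lambda^\circ v\rho^\circ=\sigma(\lambda\beta\rho)$. Since $|\sigma(\lambda)|\ge|\lambda^\circ|$ and $|\sigma(\rho)|\ge|\rho^\circ|$, the string $\sigma(\beta)$ is a factor of $v$. By Theorem 3.1(2), $v\in L(\beta)$. This proves the claim. Thus $\lambda\beta\rho$ can serve in $\mathcal F$ as a trap for $\lambda\alpha_m\rho$.

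Let $c$ be the number from Theorem 3.1. Consider all tuples $(n,e,r,j)$ with $n\ge2$, $1\le e\le n$, $0\le j\le r<n$, and $m=\lfloor n/(r+1)\rfloor-c\ge1$. In order of increasing $n$, reserve for each tuple $N=\lfloor B_m/n^5\rfloor$ of the traps $\beta_{m,i}$. There are enough traps, because $\sum_{n\ge2}n^3/n^5<1$.

Fix $n,e,r$. For $0\le j\le r$, let $\rho_j$ be a concatenation of $r-j$ copies of $\alpha_m$, each with new variables. Let $\lambda_0=1^{n-(r+1)(m+c)}$, and for $j\ge1$ let $\lambda_j$ be a single new variable. Put $\pi^{(j)}=\lambda_j\alpha_m\rho_j$. Then $|\pi^{(0)}|=n$. For $j<r$, the pattern $\pi^{(j+1)}$ is, up to renaming, a new variable followed by $\rho_j$. Therefore
$$L(\lambda_j\,\beta_{m,i}\,\rho_j)\subseteq L(\pi^{(j+1)})\qquad\text{for all } i.\tag{$*$}$$

We play rounds $j=0,\dots,r$ against $M_e$. Round $j$ starts with a finite sequence $\tau^{(j)}$ over $L(\pi^{(j)})$ on which $M_e$ has made at least $j$ retractions. The sequence $\tau^{(0)}$ consists of the single string $(\pi^{(0)})^\circ$, which has length $n$.

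*Round $j$.* Let $t$ be $\tau^{(j)}$ followed by the standard text of $\pi^{(j)}$, and choose $x_0$ with $t_{x_0}=\tau^{(j)}$. Run $\mathcal F$ with $\pi^{(j)}$ and the traps $\lambda_j\beta_{m,i}\rho_j$ reserved for $(n,e,r,j)$.

(A) If $\mathcal F$ exhibits $N+1$ distinct hypotheses, stop.

(B) Otherwise it yields a trap that catches $M_e$ at some $x\ge x_0$ with a witness $v$. Extend $t_x$ by the standard text of that trap until the hypothesis of $M_e$ omits $v$. Call the resulting sequence $\tau^{(j+1)}$.

If $M_e$ is a learner, then (B) terminates, and a further retraction has occurred. If $j<r$, then $(*)$ shows that $\tau^{(j+1)}$ is a sequence over $L(\pi^{(j+1)})$, as required.

If all rounds ended with (B), then $M_e$ would make $r+1$ retractions on a text for the last trap, and this text starts with a string of length $n$. So if $rt_{M_e}(n)\le r$, some round ends with (A), and $mc_{M_e}(n)\ge N$. □

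Every learner with few retractions is therefore slow. Our last theorem shows that retractions can be used almost as effectively as Theorem 3.6 permits. Its proof uses a rank in the spirit of Littlestone's mistake trees [17].

THEOREM 3.7. *Let $r=r(n)$ be a computable function with $0\le r(n)<n$. There is a learner $M$ such that, for all $n\ge2$,*
$$rt_M(n)\le r\qquad\text{and}\qquad mc_M(n)\le n^{O(n\log(r+2)/(r+1))}.$$

PROOF. Let $q=r+1$, and let $Q$ be the number of paths $\alpha_0\prec\alpha_1\prec\dots\prec\alpha_q$ in $P_n$.

*Claim.* $Q\le n^{O(n\log(q+1))}$.

First choose all lengths $|\alpha_i|$, all numbers $var(\alpha_i)$, and the pattern $\alpha_q$. Since $q\le n$, there are $n^{O(n)}$ choices. Put $d_i=|\alpha_i|-|\alpha_{i+1}|$, so that $\sum_id_i\le n$.

Now choose $\alpha_{q-1},\dots,\alpha_0$ in turn, using Lemma 3.4. The exponents of $s$ add up to $var(\alpha_q)-var(\alpha_0)+\sum_id_i\le2n$. Moreover,
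$$\prod_i\binom n{d_i}\le\sum_{d\le n}\binom{qn}d\le(3q)^n.$$
So there are at most $2^q\big((3q)^ns^{2n}\big)^\kappa$ ways to complete the path. As $\kappa=O(\log n)$, the claim follows.

Let $N=\lceil Q^{1/q}\rceil$. Put $R_0=P_n$, and let $R_{j+1}$ consist of the patterns in $P_n$ that have more than $N$ successors in $R_j$. By induction, $R_{j+1}\subseteq R_j$, and every member of $R_j$ starts at least $(N+1)^j$ paths with $j$ steps. Thus $R_q=\emptyset$.

Let $rank(\alpha)$ be the largest $j$ with $\alpha\in R_j$. Ranks are computable and lie in $\{0,\dots,r\}$. Each $\alpha$ has at most $N$ successors whose rank is at least $rank(\alpha)$.

**IIM $M$:** "On input $t_x$, let $j(x)$ be the least rank of a pattern $\alpha\in P_n$ with $S(\alpha)\subseteq t_x^+$. Compute
$$U_x=\{\beta\in V(t_x)\mid rank(\beta)\ge j(x)\}.$$
Output an index that codes $U_x$ and denotes $\bigcap_{\beta\in U_x}L(\beta)$, where the empty intersection is $\Sigma^+$."

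The number $j(x)$ exists, since the first string is itself a pattern in $P_n$. It never increases. While it is constant, $U_x$ shrinks and the hypothesis grows. So there are at most $r$ retractions.

Let $\alpha$ attain the minimum $j(x)$. Every member of $U_x$ is $\alpha$ or a successor of $\alpha$ of rank at least $rank(\alpha)$. Hence $card(U_x)\le N+1$, and $M$ makes at most $q(N+2)$ mind changes. By the claim, this is within the stated bound.

Finally, let $\pi$ be the canonical target pattern. Once $S(\pi)$ has appeared, we have $j(x)\le rank(\pi)$, and so $\pi\in U_x$. Eventually the languages of all members of $V(t_x)$ include $L(\pi)$. From then on the hypothesis equals $L(\pi)$. □

COROLLARY 3.8.

(1) *Every learner $M$ satisfies $(rt_M(n)+1)\log mc_M(n)=\Omega(n)$.*

(2) *For every computable $r(n)<n$, some learner $M$ satisfies $rt_M(n)\le r(n)$ and $(r(n)+1)\log mc_M(n)=O(n\log^2n)$.*

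(3) *If $mc_M$ is bounded by a polynomial, then $rt_M(n)=\Omega(n\log\log n/\log n)$, with a constant depending on the degree.*

PROOF. Let $r=rt_M(n)$, which we may assume to be finite. If $n/(r+1)\ge12\log_2n$, then (1) follows from Theorem 3.6 and $B_m\ge2^{m-1}$. Otherwise it follows from $mc_M(n)\ge n-1$. Assertion (2) follows from Theorem 3.7. For (3), use Theorem 3.6 and the fact that $B_m\le n^{O(1)}$ implies $m=O(\log n/\log\log n)$. □

## 4. Conclusions and Open Problems

The trade-off that Lange and Zeugmann exhibited on specially designed families is present in the pattern languages, and there it is almost as large as the size of the class allows. Up to a polynomial factor, a monotonic learner has to spend one mind change on every pattern of length at most $n$. Neither a clever hypothesis space nor random examples help.

An occasional exception to the demand does not help much either. Any learner with polynomially many mind changes has to retract almost linearly often. Thus the non-monotonic behaviour of the Lange–Wiehagen algorithm is necessary, up to a logarithmic factor.

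Several questions remain open.

- For dual monotonic learning we have placed the exponent of $B_n$ between $1/2$ and $0.98$. We do not know its value, nor whether it depends on the alphabet.
- For fixed $\varepsilon>0$ and $r\le n^{1-\varepsilon}$, the exponents in Theorems 3.6 and 3.7 differ by a factor $O(\log(r+2))$. Is $n^{\Theta(n/(r+1))}$ the right answer for all $r<n$? This would show that polynomially many mind changes require linearly many retractions.
- Our hard targets in Theorem 3.2 have four variables, but the traps have many more. What is the least $k$ for which monotonic learning of the $k$-variable pattern languages requires superpolynomially many mind changes?
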